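# Spurious Maxima of the Refitted Cauchy Likelihood: A Limit Law with a Random Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct-Cauchy-UCB learns a linear model under Cauchy noise by following the likelihood score for one pass. Its analysis uses the fact that the expected score vanishes only at the true parameter. We ask how many local maxima a learner would face on refitting the likelihood to the same data. For a scalar location parameter, Reeds (1985) proved that the number of spurious maxima is asymptotically Poisson with mean $1/\pi$. We prove the limit theorem for regression in every fixed dimension $d$, where the count grows as a *random power* of the sample size $n$. Let $\kappa_n$ be the least number of noise magnitudes whose sum exceeds $2n$ times the score scale. Asymptotically, there are no spurious maxima when $\kappa_n>d$. Otherwise their number, divided by $n^{d-\kappa_n}$, converges in law, and the limit is positive when $\kappa_n<d$. We identify this limit and the positions of the maxima. The law of the exponent is explicit and does not depend on the context density. The theorem holds for independent contexts and for the data that Direct-Cauchy-UCB itself collects.

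## 1 Introduction

Consider one arm of a linear contextual bandit with exact Cauchy noise. After $n$ pulls, the learner has contexts $y_i\in\mathbb R^d$ and rewards

$$r_i=y_i^\top\theta+\xi_i,\qquad \xi_i\sim\mathrm{Cauchy}(0,\gamma_\star).$$

For a score scale $\bar\gamma>0$, the negative log-likelihood is, up to a constant,

$$\mathcal L_n(z)=\sum_{i=1}^n\log\big(\bar\gamma^2+(y_i^\top z-r_i)^2\big).\tag{1}$$

Anonymous [2026] avoids minimizing (1) and instead takes one projected gradient step per sample. Lemma 1 of that paper shows that the expected step points toward the true location at every distance and every score scale. The population loss therefore has one critical point. We ask how many minima the empirical loss has.

Call a local minimizer of (1) *spurious* if it is not global, and let $N_n$ be the number of spurious minimizers. The answer is governed by

$$\kappa_n=\min\{k:\ \text{the $k$ largest of }|\xi_1|,\dots,|\xi_n|\text{ sum to more than }2n\bar\gamma\}.\tag{2}$$

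Informally, far from $\theta$ each ordinary sample contributes about $2$ to $(z-\theta)^\top\nabla\mathcal L_n(z)$. A nearly fitted outlier can contribute about $-|\xi_j|/\bar\gamma$, so $\kappa_n$ outliers are needed to cancel the rest. Fitting them leaves an affine subspace of dimension $d-\kappa_n$ at distance of order $n$. Along this subspace the other samples create a rough field with a positive density of minima.

We prove the following.

- **A limit law.** The ratio $N_n/n^{(d-\kappa_n)_+}$ converges in distribution, jointly with $\kappa_n$ and the rescaled positions of the minimizers (Theorem 1).
- **A universal random exponent.** The ratio $\log(1+N_n)/\log n$ has an explicit limit law on $\{0,\dots,d-1\}$. Along one growing data set, every one of these exponents recurs (Corollary 1).
- **The effect of the score scale.** The probability of unimodality converges. For large $d$, its limit passes from zero to one in a window of width $O(\gamma_\star)$ around $\bar\gamma=(\gamma_\star/\pi)\log d$ (Corollary 2).
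- **Adaptively collected data.** The limit law holds for each arm's data under Direct-Cauchy-UCB (Theorem 2).

### 1.1 Related work

The closest result is that of Reeds [1985] for the Cauchy location model. The mechanism of one outlier balancing the whole sample comes from there. Perlman [1983] had shown that the extra roots escape to infinity. In regression, several outliers can cooperate, and the remaining directions carry a random field. Neither effect exists in the location model.

Copas [1975] proved unimodality when location and scale are fitted together; see also Gabrielsen [1982]. Multimodality of Student-$t$ regression is a known computational obstacle [Gerber and Heine, 2021]. We know of no earlier limit law for the number of modes.

Mei et al. [2018] and Loh [2017] prove uniqueness of stationary points for nonconvex robust regression within a bounded region. In fixed dimension, our results extend the benign region for (1) to radius of order $n$, show that this order cannot be improved, and describe what lies outside. Asgari et al. [2025] and Montanari and Saeed [2026] use Kac–Rice formulas to bound numbers of local minima in proportional dimension. We also use the Kac–Rice method [Azaïs and Wschebor, 2009], but only to control errors. The limit itself comes from local weak convergence.

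**Paper organization.** Section 2 fixes the assumptions, and Section 3 constructs the limit. Section 4 states the results, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Problem Setting

By translating and rescaling, take $\theta=0$ and $\gamma_\star=1$. The score scale becomes $s=\bar\gamma/\gamma_\star$. Both $s$ and $d$ are fixed. Write

$$v_i(z)=y_i^\top z-\xi_i,\qquad \varphi(v)=\frac{2v}{s^2+v^2},\qquad \nabla\mathcal L_n(z)=\sum_i\varphi(v_i(z))\,y_i .$$

**Assumption 1 (Regular contexts).** The pairs $(y_i,\xi_i)$ are i.i.d., with $y_i$ independent of $\xi_i$. The contexts have a Lipschitz density $q$, and $q+|\nabla q|\le C_p(1+|y|)^{-p}$ almost everywhere for every $p$.

This covers Gaussian contexts and all compactly supported Lipschitz densities. Constants $C,c$ never depend on $n$, and "whp" means with probability tending to one.

We use three facts repeatedly. First, $|\varphi|\le1/s$, and the drift identity of Anonymous [2026, Lemma 1] reads

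$$\mathbb E\,\varphi(u-\xi)=\frac{2u}{u^2+(1+s)^2}.\tag{3}$$

Second, the one- and two-dimensional orthogonal marginals of $(1+|y|)^pq(y)\,dy$ have uniformly bounded densities. Hence, for $g\ge0$ and $t\in\mathbb R$,

$$\mathbb E\big[(1+|y|)^p g(y^\top z-t)\big]\le C_p\|g\|_{L^1}/|z|.\tag{4}$$

Third, every derivative of $\varphi$ is $O((1+v^2)^{-1})$, and $1+v^2\le2(1+t^2)(1+(v+t)^2)$. So for $l=2,3,4$,

$$\sup_{|h|\le\rho}\|\nabla^l\mathcal L_n(z+h)\|\le C_\rho\,\mathcal E(z),\qquad \mathcal E(z):=\sum_i\frac{(1+|y_i|)^6}{1+v_i(z)^2}.\tag{5}$$

## 3 The Limiting Landscape

**The outliers.** Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process. Put $a_j=\pm2/(\pi\Gamma_j)$ with independent fair signs, and let $Y_j$ be independent draws from $q$.

We have $n\,\mathbb P(|\xi|>nt)\to2/(\pi t)$. Thus the pairs $(y_i,\xi_i/n)$, listed by decreasing $|\xi_i|$, converge in finite-dimensional distributions to $(Y_j,a_j)_{j\ge1}$. In particular, $\kappa_n$ converges in law to

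$$\kappa=\min\Big\{k:\ \frac1{\Gamma_1}+\dots+\frac1{\Gamma_k}>\pi s\Big\}.$$

For a nonempty set $I$ of at most $d$ indices, let $F_I=\{x:Y_j^\top x=a_j\text{ for all }j\in I\}$.

**The background field.** For $x\ne0$, let $\Pi_x$ be an independent Poisson process on $\mathbb R\times x^\perp$ with intensity $\Lambda_x=|x|^{-1}q(y)\,dv\,dy$. Define

$$G_x(h)=\mu(x)+\lim_{V\to\infty}\sum_{(v,y)\in\Pi_x,\ |v|\le V}\varphi(v+y^\top h)\,y,\qquad \mu(x)=2\,\mathrm{p.v.}\,\mathbb E\frac{y}{y^\top x}.$$

The principal value exists by Assumption 1. At $h=0$ the sums form an $L^2$-bounded martingale in $V$, because $\varphi$ is odd. The differentiated series converge absolutely and locally uniformly. The limit therefore exists almost surely in $C^2_{\rm loc}$. Note that $x^\top G_x\equiv2$.

**The wells.** For $x\in F_I$, set

$$\Phi_{I,x}(h)=\sum_{j\in I}\varphi(Y_j^\top h)\,Y_j+G_x(h).$$

A *well* is a zero of $\Phi_{I,x}$ with positive definite Jacobian.

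The field $G_x$ is stationary, as Lemma 3 will show. For $|I|<d$, the law of the wells is thus invariant under translations parallel to $F_I$. Let $\lambda_I(x)$ be their mean number per unit volume of $F_I$, given the outliers.

For $|I|=d$, the set $F_I$ is a point $x_I$. Let $W_I$ be the number of wells of $\Phi_{I,x_I}$, using independent backgrounds for different $I$. Define the random measure

$$\nu=\begin{cases}\sum_{|I|=\kappa}\lambda_I(x)\,dx|_{F_I},&\kappa<d,\\[2pt] \sum_{|I|=d}W_I\,\delta_{x_I},&\kappa=d,\\[2pt] 0,&\kappa>d.\end{cases}$$

## 4 Main Theoretical Results

**The structure of the argument.** Lemma 1 attaches every spurious minimizer to enough outliers. Lemma 2 bounds the number of such points and shows that few are ill-conditioned. Lemma 3 identifies the gradient field around them. Averaging local counts along the subspaces $F_I$ then gives the limit.

### 4.1 Three ingredients

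Say that sample $j$ *holds* $z$ at level $M$ if $|\xi_j|\ge n/M$ and $1/M\le|v_j(z)|\le M$. Let $\Omega_M=\{\max_i|\xi_i|\le Mn\}$.

**Lemma 1 (Localization).** *For every $\delta>0$ there is $M$ such that, for large $n$, the following hold with probability at least $1-\delta$.*

1. *The event $\Omega_M$ occurs, and $\mathcal L_n$ has a unique global minimizer $\hat z$, with $|\hat z|\le1$.*
2. *Every other critical point satisfies $n/M\le|z|\le n^{d+3}$ and is held at level $M$ by at least $\min(\kappa_n,d+1)$ samples.*

Proof in Appendix A.1.

Define

$$\sigma(z)=\max\Big\{\frac{|z|}n,\ \frac1{\lambda_{\min}(\nabla^2\mathcal L_n(z))},\ \sup_{|h|\le1}\|\nabla^3\mathcal L_n(z+h)\|\Big\},$$

with $\sigma(z)=\infty$ unless the Hessian is positive definite.

Let $Z_{k,M}$ be the set of critical points $z$ with $n/M\le|z|\le n^{d+3}$ for which some $k$ samples satisfy $|\xi_j|\ge n/M$ and $|v_j(z)|\le M$, and one of these samples holds $z$ at level $M$. Let $Z^m_{k,M}$ consist of the local minimizers in $Z_{k,M}$ with $\sigma(z)>m$.

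**Lemma 2 (Counting bound).** *For all fixed $k\ge1$ and $M\ge1$,*

$$\mathbb E\big[|Z_{k,M}|;\Omega_M\big]\le Cn^{d-k},\qquad \lim_{m\to\infty}\limsup_{n\to\infty}\,n^{k-d}\,\mathbb E\big[|Z^m_{k,M}|;\Omega_M\big]=0.$$

Proof in Appendix A.2.

**Lemma 3 (Local limit).** *Take $n-O(1)$ independent samples conditioned on $|\xi_i|\le b_n$, where $b_n/n$ has a positive finite limit. If $x_n\to x\ne0$, then the field*

$$h\mapsto\sum_i\varphi(v_i(nx_n+h))\,y_i$$

*converges in law to $G_x$ in $C^2_{\rm loc}$. For finitely many such sequences with pairwise nonparallel limits, the convergence is joint and the limiting fields are independent.*

Proof in Appendix A.3. Replacing $x_n$ by $x_n+h_0/n$ shows that $G_x$ is stationary.

### 4.2 The limit law

**Theorem 1 (Number and position of spurious minimizers).** *Under Assumption 1, the measure $\nu$ is almost surely finite, and it is almost surely nonzero on $\{\kappa<d\}$. For every bounded continuous $f:\mathbb R^d\to\mathbb R$,*

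$$\Big(\kappa_n,\ \ n^{-(d-\kappa_n)_+}\sum_{z\ \mathrm{spurious}}f(z/n)\Big)\ \Longrightarrow\ \Big(\kappa,\ \int f\,d\nu\Big).$$

*In particular, $N_n/n^{(d-\kappa_n)_+}\Rightarrow\nu(\mathbb R^d)$.*

Proof in Appendix A.4.

When $d=1$, we have $G_x\equiv2/x$. Outlier $j$ creates one well if $|a_j|>2s$ and none otherwise. Hence $N_n\Rightarrow\mathrm{Poisson}(1/(\pi s))$, which at $s=1$ is the law Reeds found for the location model.

For the correctly specified likelihood in the plane ($d=2$, $s=1$), all three regimes occur:

| Event | Limiting probability | Spurious minimizers |
|---|---|---|
| $\kappa=1$ | $1-e^{-1/\pi}\approx0.273$ | of order $n$ |
| $\kappa=2$ | $\approx0.093$ | bounded in probability |
| $\kappa>2$ | $\int_{2/\pi}^\infty e^{-t}\big(t-\frac t{\pi t-1}\big)dt\approx0.634$ | none |

**Corollary 1 (Random exponent).** *We have $\log(1+N_n)/\log n\Rightarrow(d-\kappa)_+$. Along one infinite sequence of samples, almost surely $N_n=0$ infinitely often, and each of $0,\dots,d-1$ is a limit point of $\log(1+N_n)/\log n$.*

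The differences $\sum_{j\le d}\Gamma_j^{-1}-\log d$ converge almost surely as $d\to\infty$. Their limit $\Xi$ has a totally skewed $1$-stable law [LePage et al., 1981].

**Corollary 2 (Probability of unimodality).** *The limit $u_d(s)=\lim_n\mathbb P(N_n=0)$ exists and satisfies*

$$\mathbb P(\kappa>d)\le u_d(s)\le\mathbb P(\kappa\ge d).$$

*For any choice of admissible densities $q$ and every real $t$, we have $u_d\big((\log d+t)/\pi\big)\to\mathbb P(\Xi\le t)$ as $d\to\infty$.*

Both corollaries are proved in Appendix A.5.

### 4.3 The data collected by Direct-Cauchy-UCB

The policy of Anonymous [2026] plays the arm with the largest index $y_{k,t}^\top z_{k,\tau}+\beta_\tau|y_{k,t}|$, where $\tau$ is that arm's pull count. It then takes a gradient step of size $\eta_\tau=O(1/(\tau+1))$ on the new term of (1), and projects onto a fixed ball containing the parameters.

We use its confidence guarantee (Proposition 1 there) at total failure level $1/T$, where $T$ is the horizon. Suppose each arm's next pulled context has conditional second-moment matrix at least $\mu_{\rm dir}I$, given that arm's history. Then, with probability at least $1-1/T$,

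$$|z_{k,\tau}-\theta_k|\le\beta_\tau\le C\sqrt{\log T/(\tau+1)}\quad\text{for all $k$ and }\tau\le T.\tag{6}$$

**Theorem 2 (Adaptive data).** *Fix $K\ge2$ arms with nonzero parameters. Let the contexts be i.i.d. across arms and rounds, with a compactly supported Lipschitz density $q$ satisfying $q(0)>0$. Then the excitation condition above holds with a constant $\mu_{\rm dir}(q,K)>0$.*

*Run Direct-Cauchy-UCB with this constant, and fix an arm $a$. Let $n$ be the number of rounds in which $a$ is optimal. As $T\to\infty$, arm $a$ is pulled $(1+o_P(1))n$ times. Theorem 1 holds for the loss (1) formed from these pulls, with $q$ replaced by the density of $y_{a,t}$ given that $a$ is optimal.*

Proof in Appendix B.

Thus, while the one-pass iterate converges, the likelihood of the same observations can have order $n^{d-1}$ spurious maxima.

## 5 Limitations

The dimension is fixed, and Corollary 2 lets $n$ grow before $d$. Assumption 1 excludes an intercept and contexts confined to a sphere. Theorem 2 does not cover adversarial contexts. The exponent has an explicit law, but we have no closed form for $\lambda_I(x)$ or for the law of $W_I$ when $d\ge2$. We give no convergence rates or simulations. The spurious minimizers lie at distance of order $n$, so they do not obstruct a refit constrained to a fixed ball.

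## 6 AI use statement

This paper was written by an AI system. The proofs have not been machine-checked.

## References

Anonymous (2026). Direct contextual UCB under exact Cauchy noise. Manuscript under review.

K. Asgari, A. Montanari and B. Saeed (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

J.-M. Azaïs and M. Wschebor (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

A. Ben-Tal and M. Teboulle (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.

P. Billingsley (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

J. B. Copas (1975). On the unimodality of the likelihood for the Cauchy distribution. *Biometrika* 62.

G. Gabrielsen (1982). On the unimodality of the likelihood for the Cauchy distribution: Some comments. *Biometrika* 69.

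M. Gerber and K. Heine (2021). Online inference with multi-modal likelihood functions. *Ann. Statist.* 49, 3103–3126.

S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.

R. LePage, M. Woodroofe and J. Zinn (1981). Convergence to a stable distribution via order statistics. *Ann. Probab.* 9.

P.-L. Loh (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45.

S. Mei, Y. Bai and A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

A. Montanari and B. Saeed (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

M. D. Perlman (1983). The limiting behavior of multiple roots of the likelihood equation. In *Recent Advances in Statistics*. Academic Press.

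J. A. Reeds (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.* 13, 775–784.

A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## A Proofs for Independent Contexts

### A.1 Proof of Lemma 1

*Step 1 (the ordinary samples).* With $u=y^\top z$ and $v=u-\xi$, put

$$g_z(y,\xi)=u\varphi(v)=v\varphi(v)+\xi\varphi(v).$$

Then $z^\top\nabla\mathcal L_n(z)=\sum_ig_z(y_i,\xi_i)$. Since $0\le v\varphi(v)\le2$, we have $|g_z|\le2+|\xi|/s$.

By (3), $\bar g(z):=\mathbb Eg_z=\mathbb E[2u^2/(u^2+(1+s)^2)]$. This function is continuous and positive away from $0$. By (4), it tends to $2$ at infinity. For $\varepsilon>0$, let

$$\Delta_n=\sup_z\Big|\frac1n\sum_{i:\,|\xi_i|\le\varepsilon n}g_z(y_i,\xi_i)-\bar g(z)\Big|.$$

The subgraph of $g_z$ is the positivity set of a polynomial of degree at most three. The truncated functions therefore form a VC-subgraph class of bounded index. For such a class with envelope $F$, the expected uniform deviation of the sample mean is at most $C(\mathbb EF^2/n)^{1/2}$ [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1]. Here $\mathbb EF^2\le C(1+\varepsilon n)$.

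Truncation changes the mean by at most

$$2\,\mathbb P(|\xi|>\varepsilon n)+\sup_u\int_{|t|>\varepsilon n}\frac{|\varphi(u-t)|}{\pi|t|}\,dt.$$

This tends to zero by Cauchy–Schwarz, since $\varphi\in L^2$. Thus $\limsup_n\mathbb E\Delta_n\le C\sqrt\varepsilon$.

*Step 2 (choice of constants).* Differentiating (3) shows that $n^{-1}\nabla^2\mathcal L_n(0)\to2(1+s)^{-2}\mathbb E\,yy^\top\succ0$. Also $\|\nabla^3\mathcal L_n\|\le C\sum_i|y_i|^3$. So for some $r\in(0,1)$, whp $\mathcal L_n$ is strictly convex on $\{|z|\le r\}$.

Choose the following constants in order, so that each random condition fails with probability at most $\delta/4$ for large $n$.

- Choose $\eta\in(0,1)$ so that $\bar g\ge\eta$ on $\{|z|\ge r\}$, and so that for no $k\le d$ does the sum of the $k$ largest $|\xi_i|/(ns)$ lie in $[2-\eta,2]$. This is possible because the limiting sums have continuous laws.
- Choose $\varepsilon\in(0,1)$ so that $\Delta_n\le\eta/4$. Put $O=\{j:|\xi_j|>\varepsilon n\}$.
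- Choose $M_0\ge1$ so that $\sum_O|\xi_j|\le M_0n$ and $\max_O|y_j|\le M_0$.

Finally, take $M>2M_0/\varepsilon$ so large that $|\varphi(v)|\le\eta/(4M_0)$ unless $1/M\le|v|\le M$. Then $\Omega_M$ occurs. Using $g_z\ge-|\xi||\varphi(v)|$ on $O$, we obtain, for every $z$,

$$\frac{z^\top\nabla\mathcal L_n(z)}n\ \ge\ \bar g(z)-\frac\eta2-\sum_{j\in O\text{ holding }z}\frac{|\xi_j|}{ns}.\tag{7}$$

*Step 3 (the critical points).* A point held by a member of $O$ has norm at least $(\varepsilon n-M)/M_0\ge n/M$. Hence (7) is positive for $r\le|z|<n/M$. The ball $\{|z|<n/M\}$ therefore contains exactly one critical point $\hat z$, which minimizes $\mathcal L_n$ over $\{|z|\le r\}$.

For $|z|\ge n/M$ and large $n$, we have $\bar g(z)\ge2-\eta/2$. At a critical point, the sum in (7) is then at least $2-\eta$. If it has $k\le d$ terms, the choice of $\eta$ forces $k\ge\kappa_n$.

To see that $\hat z$ is the unique global minimizer, note that $\mathcal L_n(0)=O_P(n)$. By (4) and the uniform law of large numbers for slabs, whp every $z$ with $|z|\ge n/M$ has at least $n/2$ residuals of magnitude above $\sqrt n$. Its loss is then at least $\frac n2\log n-Cn$.

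*Step 4 (the outer radius).* A critical point solves a weighted least-squares problem with positive weights $1/(s^2+v_i(z)^2)$. By Jacobi's formula [Ben-Tal and Teboulle, 1990], such a solution is a convex combination of the exact fits $\mathbf Y_A^{-1}\xi_A$. Here $|A|=d$, and $\mathbf Y_A$ has rows $y_i^\top$, $i\in A$.

The column norms of $\mathbf Y_A^{-1}$ are the reciprocal distances from each row to the span of the other rows. So (4) gives $\mathbb P(\|\mathbf Y_A^{-1}\|>t)\le C/t$. A union bound with $t=n^{d+1}$ yields $|z|\le n^{d+3}$ whp on $\Omega_M$. ∎

### A.2 Proof of Lemma 2

*Step 1 (area formula).* At the cost of a factor $n^k$, assume the $k$ samples are $1,\dots,k$ and that sample 1 holds $z$. Condition on samples $2,\dots,n$, and let $b(z)=\sum_{i\ge2}\varphi(v_i(z))y_i$.

A point $z$ is critical with $v_1(z)=v\neq0$ exactly when

$$(y_1,\xi_1)=\Psi(z,v):=\big(y,\ y^\top z-v\big),\qquad y=-b(z)/\varphi(v).$$

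The differentials are

$$dy=-\frac{\nabla b\,dz+\varphi'(v)\,y\,dv}{\varphi(v)},\qquad d\xi_1=z^\top dy+y^\top dz-dv.$$

A Schur complement gives $|\det D\Psi|=|\varphi(v)|^{-d}|\det H|$. Here $H=\nabla b+\varphi'(v)yy^\top$ is the Hessian of $\mathcal L_n$ at $z$ when sample 1 equals $\Psi(z,v)$.

On $1/M\le|v|\le M$, the factor $|\varphi(v)|^{-d}$ is bounded. On $|\xi_1|\ge n/M$, the Cauchy density is $O(n^{-2})$. The area formula therefore gives

$$\mathbb E[|Z_{k,M}|;\Omega_M]\le Cn^{k-2}\iint\mathbb E\Big[q(y_1)\,|\det H|\,1_{\Omega_M}\prod_{j=2}^k1_{B_j}\Big]\,dv\,dz.\tag{8}$$

The integral is over $1/M\le|v|\le M$ and $n/M\le|z|\le n^{d+3}$. Sample 1 is set to $\Psi(z,v)$, and $B_j=\{|\xi_j|\ge n/M,\ |v_j(z)|\le M\}$.

Write $R=|z|$. For each $p$, Assumption 1 and (4) give

$$q(y_1)(1+|y_1|)^p\le C,\qquad \mathbb E[(1+|y_j|)^p1_{B_j}]\le C/(nR).\tag{9}$$

*Step 2 (the determinant).* By Cauchy–Binet,

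$$\det H=\sum_{|A|=d}\det(\mathbf Y_A)^2\prod_{i\in A}\varphi'(v_i).$$

Expanding along the coordinate $z/R$ gives

$$|\det\mathbf Y_A|\le R^{-1}\sum_{i\in A}|v_i+\xi_i|\prod_{l\in A\setminus i}|y_l|.$$

On $\Omega_M$ it follows that

$$|\det H|\le\frac C{R^2}\sum_{|A|=d}\sum_{i\in A}\Big(1+\frac{n^2}{1+v_i^2}\Big)\prod_{l\in A\setminus i}\frac{|y_l|^2}{1+v_l^2}.\tag{10}$$

Take expectations and sum over indices, using independence and (4). An index $l>k$ contributes a factor $Cn/R$. The distinguished index $i$ contributes $C(n/R)(R+n^2)$ if $i>k$, and at most $2n^2$ otherwise.

At least $d-k$ indices of $A$ exceed $k$, and $n/R\le M$. Together with (9), this bounds the expectation in (8) by

$$C(nR)^{1-k}(n/R)^{d-k}(R+n^2)/R^2.$$

In polar coordinates, the contribution of $R\ge Un$ to (8) is at most

$$Cn^{d-k-1}\int_{Un}^{n^{d+3}}\frac{R+n^2}{R^2}\,dR\le Cn^{d-k}\Big(\frac1U+\frac{\log n}n\Big).\tag{11}$$

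Taking $U=1/M$ proves the first claim.

*Step 3 (ill-conditioned minimizers).* Let $m\ge U$, and consider a local minimizer with $R\le Un$ and $\sigma(z)>m$. Either $0\le\lambda_{\min}(H)<1/m$, or (5) gives $\mathcal E(z)\ge m/C$. In both cases,

$$|\det H|\le Cm^{-1}(1+\mathcal E(z))^{d+1}.$$

Apply the area formula only to critical points satisfying this inequality. By (4), every positive integer moment of each summand of $\mathcal E(z)$ with $i>k$ is $O(1/n)$. Their sum thus has bounded moments. The other $k$ summands are controlled by (9).

The expectation in (8) is then at most $Cm^{-1}(nR)^{1-k}$, and its total contribution is at most $C_Un^{d-k}/m$. Add (11), and let $n$, then $m$, then $U$ tend to infinity. ∎

### A.3 Proof of Lemma 3

By (4), $\mathbb E\,\mathcal E(nx_n)=O(1)$. In view of (5) and Arzelà–Ascoli, it suffices to prove convergence of finite-dimensional distributions.

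Fix finitely many points $h_l$ and vectors $\omega_l$, and put $\omega=\sum_l\omega_l$. Define

$$F(v,y)=\sum_l\varphi(v+y^\top h_l)\,\omega_l^\top y,\qquad J(v,y)=e^{\mathrm iF(v,y)}-1-\mathrm i\varphi(v)\,\omega^\top y.$$

The function $J$ is continuous, and $|J|\le C(1+|y|)^4/(1+v^2)$.

Let $e_n=x_n/|x_n|$, and write $y=te_n+y'$ with $y'\perp e_n$. For fixed $\xi$, change variables from $t$ to $v=n|x_n|t-\xi$. Then $t\to0$ for fixed $v$ and $\xi$. Since $q$ is continuous and rapidly decreasing, dominated convergence gives

$$n\,\mathbb EJ(v,y)\to\int J\,d\Lambda_x.$$

Next consider $n\,\mathbb E[\varphi(v)y]$. Removing the conditioning on $\xi$ changes it by $o(1)$. Indeed, $\mathbb P(|\xi|>b_n)=O(1/n)$, while (4) and Cauchy–Schwarz give $\mathbb E[|\varphi(v)y|\mid\xi]=O(n^{-1/2})$.

Without the conditioning, (3) turns this quantity into

$$\frac2{|x_n|}\int_0^\infty\frac{t\,(Q_n(t)-Q_n(-t))}{t^2+(1+s)^2/(n|x_n|)^2}\,dt,\qquad Q_n(t)=\int_{y^\top e_n=t}y\,q(y)\,dy.$$

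The functions $Q_n$ converge pointwise and are uniformly Lipschitz and rapidly decreasing. The expression therefore converges to $\mu(x)$.

The characteristic function of the sum now converges to $\exp(\mathrm i\omega^\top\mu(x)+\int J\,d\Lambda_x)$. Since $\varphi$ is odd, this is the characteristic function of $\sum_l\omega_l^\top G_x(h_l)$.

For independence, expand the product of the factors $1+(e^{\mathrm iF}-1)$ belonging to the different sequences. Each cross term is bounded by

$$\frac{C(1+|y|)^4}{(1+|v|)(1+|v'|)},$$

where $v,v'$ are the residuals at two different points. The limiting directions are not parallel. So under $(1+|y|)^4q(y)\,dy$ and for fixed $\xi$, the pair $(v,v')$ has density $O(n^{-2})$. Hölder's inequality with exponent $3/2$ bounds each expected cross term by $O(n^{-4/3})=o(1/n)$. The limiting characteristic function therefore factorizes. ∎

### A.4 Proof of Theorem 1

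Lemma 1 and Lemma 2 with $k=d+1$ show that $\mathbb P(\kappa_n>d,\ N_n>0)\to0$. We therefore work on $\{\kappa_n=k\}$ for a fixed $k\le d$. Put

$$X_n=n^{k-d}\sum_{z\text{ spurious}}f(z/n).$$

The same lemmas show that $X_n$ is tight on this event. Relabel the samples by decreasing $|\xi_i|$.

*Step 1 (a regularized count).* Let $\chi$ be continuous and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. For an integer $m\ge d$ and a $k$-element set $I\subset[m]$, define

$$w_I(z)=\chi\Big(\frac1m\max\big\{\sigma(z),\ \max_{j\in I}|v_j(z)|\big\}\Big),$$

$$X_{n,m}=n^{k-d}\sum_I\sum_{z\text{ critical}}w_I(z)f(z/n).$$

We claim that, for each $\delta>0$,

$$\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P(\kappa_n=k,\ |X_n-X_{n,m}|>\delta)=0.\tag{12}$$

Work on the event of Lemma 1, whose probability can be made arbitrarily close to one. Take $m\ge M$ so large that, with probability close to one, at most $m$ samples have $|\xi_j|\ge n/M$.

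Only local minimizers receive positive weight, and whp $\hat z$ receives none. A spurious minimizer is held by $k$ of the first $m$ samples. Its total weight $\sum_Iw_I(z)$ is therefore exactly one, except in the following two cases.

- It receives positive weight from two different sets $I$. Then $k+1$ of the first $m$ samples have residuals of magnitude at most $2m$, and $z$ is also held by some sample. With probability arbitrarily close to one, all such points lie in $Z_{k+1,M'}$ for a constant $M'$ depending on $m$. Their number is $O_P(n^{d-k-1})$, and each has total weight at most $2^m$.
- It receives weight from at most one set, and $\sigma(z)>m$. Then it lies in $Z^m_{k,M}$, and its weight is wrong by at most one.

Lemma 2 now gives (12).

*Step 2 (local counts).* Fix $m$ and condition on the first $m$ samples. The others, in random order, are i.i.d. conditioned on $|\xi|\le|\xi_m|$. By Skorokhod representation, treat $(y_j,\xi_j/n)_{j\le m}$ as a deterministic sequence converging to $(Y_j,a_j)_{j\le m}$.

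Almost surely the limit has the following properties:

- No partial sum of the $|a_j|$ equals $2s$.
- Any $d$ of the $Y_j$ are linearly independent.
- No $d+1$ of the hyperplanes $\{Y_j^\top x=a_j\}$ meet.
- If $d\ge2$, the points $x_I$ are pairwise nonparallel.

For the last property, suppose $x_{I'}=cx_I$ and pick $j\in I'\setminus I$. Another equation from $I'$ determines $c$ without using $Y_j$. The equation for $j$ then has probability zero.

Fix $I$ and let $F_I^n=\{x:y_j^\top x=\xi_j/n,\ j\in I\}$. Let $P_n$ and $P$ be the orthogonal projections onto the direction spaces of $F_I^n$ and $F_I$. Let $\psi$ be a continuous, compactly supported, radial probability density in dimension $d-k$. For every $z$,

$$\int_{F_I^n}\psi(P_n(z-nx))\,dx=n^{k-d}.$$

The $I$-term of $X_{n,m}$ therefore equals $\int_{F_I^n}D_n(x)\,dx$, where

$$D_n(x)=\sum_{h:\,\nabla\mathcal L_n(nx+h)=0}f(x+h/n)\,\psi(P_nh)\,w_I(nx+h).$$

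When $k=d$, read $\psi=1$ and the integral as evaluation at the single point.

For $j\in I$ we have $v_j(nx+h)=y_j^\top h$. Nonzero terms thus have both $x$ and $h$ in fixed compact sets. By Taylor's theorem, critical points with positive weight are at least $1/(2m^2)$ apart. Hence $D_n$ is uniformly bounded.

Let $x_n\in F_I^n$ converge to $x\in F_I$, with $Y_j^\top x\ne a_j$ for all $j\in[m]\setminus I$. This excludes only a null subset of $F_I$. The samples in $[m]\setminus I$ then have diverging residuals, so Lemma 3 gives

$$\nabla\mathcal L_n(nx_n+\cdot)\Rightarrow\Phi_{I,x}\quad\text{in }C^2_{\rm loc}.$$

The weighted sum over zeros is continuous in the field and in the other parameters. Indeed, the weight is continuous and vanishes when the least Jacobian eigenvalue is at most $1/(2m)$. Contributing zeros can therefore accumulate only at nondegenerate zeros. By the implicit function theorem, each of these has exactly one nearby zero after a small perturbation. It follows that

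$$D_n(x_n)\Rightarrow D(x):=f(x)\sum_{h\text{ a well of }\Phi_{I,x}}\psi(Ph)\,w^{(m)}(h).$$

The limiting weight $w^{(m)}(h)\in[0,1]$ increases to one at every well as $m\to\infty$.

*Step 3 (averaging).* Suppose $k<d$. Distinct points of $F_I$ are not parallel, since the affine subspace $F_I$ misses the origin. By Lemma 3, their local counts are asymptotically independent. Parametrize the $F_I^n$ by convergent isometries, and apply bounded convergence to the first two moments. This gives

$$\int_{F_I^n}D_n(x)\,dx\to\int_{F_I}\mathbb E\,D(x)\,dx\quad\text{in probability},$$

where the expectation is over the background field.

If $k=d\ge2$, Lemma 3 gives joint convergence of the counts at the points $x_I$, with independent backgrounds. If $d=1$, the limiting backgrounds are deterministic, so joint convergence is automatic.

In every case $X_{n,m}$ converges in law, jointly with $\kappa_n$, to a variable $X^{(m)}$. For $f\equiv1$, monotone convergence gives $X^{(m)}\uparrow\nu(\mathbb R^d)$. Tightness of $X_n$ and (12) show that this limit is finite. For general $f$, dominated convergence then gives $X^{(m)}\to\int f\,d\nu$. Together with (12), this proves the asserted convergence [Billingsley, 1999, Theorem 3.2].

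*Step 4 (positivity).* Let $\kappa=k<d$ and $I=[k]$. The set of $x\in F_I$ for which $x^\perp$ meets $\{q>0\}$ is relatively open. It is also nonempty. To see this, pick $y\notin\mathrm{span}(Y_j:j\in I)$ with $q(y)>0$, and solve $y^\top x=0$ on $F_I$. It suffices to prove $\lambda_I(x)>0$ for each such $x$.

The set $U=x^\perp\cap\{q>0\}$ is relatively open and nonempty, so it spans $x^\perp$. Since $Y_1\notin x^\perp$, there are $p_1,\dots,p_{d-k}\in U$ that complete $(Y_j)_{j\in I}$ to a basis.

Put $c_j=-2\,\mathrm{sign}(a_j)/\sum_{i\in I}|a_i|$. The definition of $\kappa$ gives $|c_j|<1/s$, so $c_j=\varphi(t_j)$ for some $|t_j|<s$. Define

$$b=-\sum_{j\in I}c_jY_j,\qquad G^0(h)=b+\sum_l\varphi(p_l^\top h)\,p_l.$$

With $G^0$ in place of $G_x$, there is a well at the point where $Y_j^\top h=t_j$ and $p_l^\top h=0$ for all $j,l$. This well survives small $C^1_{\rm loc}$ perturbations. It remains to show that $G^0$ lies in the support of the law of $G_x$.

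Since $x^\top b=2=x^\top\mu(x)$, we can write $b-\mu(x)=\sum_r\alpha_ru_r$ as a finite sum with $u_r\in U$ and $\alpha_r\ne0$. As $N\to\infty$,

$$N\varphi(2N/\alpha_r+u_r^\top h)\,u_r\to\alpha_ru_r\quad\text{in }C^1_{\rm loc}.$$

Fix a large $N$, and then a large $V$. With positive probability, the restriction of $\Pi_x$ to $\{|v|\le V\}$ consists of exactly $N$ points arbitrarily near each $(2N/\alpha_r,u_r)$ and one point arbitrarily near each $(0,p_l)$. Independently, the remaining series is as small as desired with probability at least $1/2$. Thus $G_x$ approximates $G^0$ with positive probability, and $\lambda_I(x)>0$. ∎

### A.5 Proofs of the corollaries

Convergence of the exponent follows from finiteness and positivity of $\nu$. On $\{\kappa_n=d\}$ the normalized count is an integer, and $\mathbb P(\kappa_n<d,\ N_n=0)\to0$. Hence

$$u_d(s)=\mathbb P(\kappa>d)+\mathbb P(\kappa=d,\ \nu=0).$$

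At $\pi s=\log d+t$, both bounds in Corollary 2 tend to $\mathbb P(\Xi\le t)$, because $\Xi$ has a continuous law.

Every positive integer is a value of $\kappa$ with positive probability. So for $j\in\{0,\dots,d-1\}$ and $\delta>0$, the event $\{|\log(1+N_n)/\log n-j|<\delta\}$ has probability bounded away from zero for large $n$. The same holds for $\{N_n=0\}$. Each therefore occurs infinitely often with positive probability. The Hewitt–Savage zero–one law makes that probability one. ∎

## B Proof for Adaptively Collected Data

We verify excitation, and then transfer Lemmas 1–3 to the data of arm $a$. The proof in Appendix A.4 then applies and gives Theorem 2.

*Step 1 (excitation).* That selection can preserve context diversity is a theme of Kannan et al. [2018]. Here it follows from homogeneity of the index.

Write $B_r$ for the centered ball of radius $r$. Let $q\le q_1$ be supported in $B_L$, with $q\ge q_0>0$ on $B_r$. Put $\lambda=r/(2L)$. Given the past, arm $j$ has an index function $f_j(y)=y^\top z_j+\beta^{(j)}|y|$, which is positively homogeneous. Therefore

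$$\lambda\big(\{f_j\le u\}\cap B_L\big)\subset\{f_j\le\lambda u\}\cap B_r,$$

and so $\mathbb P(f_j\le\lambda u)\ge(q_0/q_1)\lambda^d\,\mathbb P(f_j\le u)$.

Take $u=\max_{B_L}f_k$. Then $f_k>\lambda u$ on a cap of $B_r$ of fixed volume. Consequently,

$$\mathbb P(k\text{ is played})\ge c\prod_{j\ne k}\mathbb P(f_j\le u)\ge c\sup_{y\in B_L}\mathbb P(k\text{ is played}\mid y_{k,t}=y).$$

Given the past and the selection of $k$, its context thus has density at most $q_1/c$. This bounds its second moment below in every direction, uniformly over the schedules. The law given the arm's own history is a mixture of such laws; after the arm's last pull, continue its sequence with fresh samples. Excitation follows, and (6) applies.

*Step 2 (comparison with an i.i.d. sample).* Call the pairs $(y_{a,t},\xi_t)$ from the rounds in which $a$ is optimal the *oracle sample*. It is i.i.d., with context density proportional to

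$$q(y)\prod_{j\ne a}\mathbb P(y_{j,t}^\top\theta_j<y^\top\theta_a).$$

This density satisfies Assumption 1. Every arm is optimal with positive probability, so $n/T$ converges to a constant in $(0,1)$.

On the event (6), optimism bounds the regret of a round by $2L\beta_\tau$. Regret above $T^{-1/4}$ therefore requires the played arm to have $O(\sqrt T\log T)$ earlier pulls. It can occur only $O(\sqrt T\log T)$ times.

Each arm is optimal by a margin above $T^{-1/4}$ with probability bounded below. By Hoeffding's inequality, whp every arm has therefore been played at least $ct$ times by each round $t\ge T^{3/4}$. After round $T^{3/4}$, no regret exceeds $T^{-1/4}$.

Let $\mathcal D$ consist of the first $T^{3/4}$ rounds, together with the rounds in which the location of $a$ is within $T^{-1/4}$ of another arm's. Whp the collected and oracle samples agree outside $\mathcal D$. Given $(y_{a,t},\xi_t)$, a later round belongs to $\mathcal D$ with probability $O(T^{-1/4})$. Truncating the noise at $T^2$ gives

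$$\sum_{t\in\mathcal D}(1+|\xi_t|)=O_P(T^{3/4}\log T)=o_P(T).$$

The two samples thus have asymptotically equal sizes. For each fixed $m$, they share their $m$ largest noises whp.

Their radial derivatives, Hessians and slab counts differ uniformly by $o_P(T)$, as do their losses at the true parameter. The bound on exact fits in Appendix A.1 holds for all $d$-tuples of rounds. Lemma 1 therefore transfers.

For Lemma 3, condition on the set of rounds in which $a$ is optimal, and on the data of the $m$ rounds carrying the largest oracle noises. The other rounds remain independent, and their laws have bounded densities relative to the original law.

Fix $z$ with norm of order $T$. Since the contexts are bounded, $\mathbb E|\varphi(v_t(z))|=O(\log T/T)$. Together with (4) and (5), this shows that the remaining rounds in $\mathcal D$ contribute a field near $z$ whose expected $C^2$ norm on any fixed ball is $O(T^{-1/4}\log T)$. The local limits are therefore those of the oracle sample.

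*Step 3 (outliers do not steer the policy).* Lemma 2 needs one outlier to be independent of the other collected samples. Fix $M$. Define the *muted run* by replacing the score with zero whenever $|\xi_t|\ge T/M$. We claim that whp it plays the same arms as the original run.

With probability arbitrarily close to one, there are at most $C$ such rounds, all after round $T/C$. From that round on, the step sizes are $O(1/T)$. The original score in each muted round is $O(1/T)$, so muting moves the iterate by $O(T^{-2})$. Every other update is $(1+O(1/T))$-Lipschitz in the iterate. As long as the actions agree, the iterates of the two runs therefore differ by $O(T^{-2})$.

A first disagreement requires two indices of the original run to be within $O(T^{-2})$ of each other. After round $T/C$, (6) shows that each index $f_k$ increases along the direction $\theta_k\ne0$ at a rate bounded below. Given the past, the indices are thus independent with bounded densities. A near-tie has probability $O(T^{-2})$ per round, and a union bound proves the claim.

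Now suppose that round $t$ of the muted run is an outlier assigned to arm $a$. The rest of that run coincides with a run that simply increments the pull count of $a$ at round $t$. The latter run is independent of $(y_{a,t},\xi_t)$. So the area formula (8) applies, with $b(z)$ computed from that run.

After (8), the proof of Lemma 2 uses only (9) and the nonnegative sums in (5) and (10). Those sums can be enlarged to range over all $T$ i.i.d. pairs $(y_{a,t},\xi_t)$. Lemma 2 therefore holds for the muted run, with $T$ in place of $n$. Since the two runs agree whp and $n/T$ has a positive limit, the bounds in probability used in Appendix A.4 hold for the original run. ∎
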